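# Exponential Lower Bounds for Polyhedral D.C. Algorithms with a Natural Choice of Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A d.c. program $\min(g-h)$ in which $h$ is a maximum of $m$ affine functions can be solved globally by $m$ convex programs. Le Thi and Pham Dinh proved that the d.c. algorithm (DCA) is finite on such a program under a natural choice of subgradients, which fixes a relative interior point of each subdifferential of $h$. We show that the resulting bound of $2^m-1$ iterations is sharp up to a constant factor. For $h(x)=\max_i x_i$, $m\ge18$ and every natural choice, there is a polyhedral $g$ for which DCA, started at the origin, makes $2^{m-14}$ iterations without meeting a critical point. This $g$ is given by a linear program of size polynomial in $m$ and $\log(1/\varepsilon)$, where $\varepsilon$ is the smallest weight used by the choice. For the barycentric choice, an exponential bound holds even for strictly concave quadratic problems over a simplex. On these problems it is PSPACE-complete to decide whether DCA reaches a global solution from a given point. The quadratic examples use specified starting points and exact ties.

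**Key words:** Polyhedral d.c. optimization, DCA, natural choice of subgradients, finite convergence, concave quadratic programming, lower bound, PSPACE-completeness.

## 1. Introduction

We study the polyhedral d.c. program

$$(\mathrm P)\qquad \min\{f(x)=g(x)-h(x)\},\qquad h(x)=\max_{i\in M}\{\langle a^i,x\rangle-\alpha_i\},$$

where $M=\{1,\dots,m\}$ and $g$ is proper, lower semicontinuous and convex. Let $I(x)$ be the set of indices attaining the maximum. The simplified DCA generates

$$y^k\in\partial h(x^k),\qquad x^{k+1}\in\arg\min_x\{g(x)-\langle y^k,x\rangle\}. \tag{1}$$

A point $x$ is *critical* if $\partial g(x)\cap\partial h(x)\neq\emptyset$.

When $h(x)=\max_i x_i$ on $\mathbb R^m$, the dual of (P) is the minimization of $-g^*$ over the unit simplex $\Delta$. If in addition $g$ is a strictly convex quadratic function, the dual is

$$(\mathrm{QS})\qquad \min\{-\psi(y):y\in\Delta\},$$

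where $\psi=g^*$ is an arbitrary strictly convex quadratic function.

Both problems are easy to solve globally. Problem (P) splits into $m$ convex programs, and (QS) requires only the comparison of $m$ vertices.

The iteration (1) is determined once a subgradient is prescribed at the points where several affine functions tie. Le Thi and Pham Dinh [14, Subsection 2.4.3] call a choice *natural* if it depends only on the set $\partial h(x)$ and lies in its relative interior. Their Theorem 8 leaves room for cycles under arbitrary fixed choices, and their Theorem 9 shows that a natural choice makes DCA finite. The simplest natural choice is the *barycentric* one, which averages the active gradients. For $h(x)=\max_i x_i$ it gives the subgradient of least norm. It is also the limit of the central path of the linear program $\max\{\langle x,y\rangle:y\in\Delta\}$.

Our purpose is to find how far this finiteness theorem can be strengthened. Counting active sets gives at most $2^m-1$ iterations. Since $m$ subproblems suffice for a global solution, one could expect a far better bound, at least for well-chosen weights. We prove the following.

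- For $h(x)=\max_i x_i$ and **every** natural choice, the worst case over $g$ is $\Theta(2^m)$ iterations, with absolute constants. A single polyhedral $g$, of size polynomial in $m$ and $\log(1/\varepsilon)$, serves for all rules that give each active index a weight of at least $\varepsilon$, including adaptive and random ones (Theorem 1).
- On (QS) with $m=12n$, the barycentric choice can take $5(2^n-1)$ iterations from a suitable starting point (Theorem 2).
- Deciding whether the barycentric choice leads from a given point to a global solution of (QS) is PSPACE-complete (Theorem 3).

We know of no earlier lower bound for (P) that is superlinear in $m$. DCA with fixed selections was studied further by Huong, Huyen and Yen [11]. The lower bounds of Abbaszadehpeivasti, de Klerk and Zamani [1] and of Gratton and Toint [9] concern the rate of approach to stationarity, rather than finite termination. Exponentially long runs are known for the simplex method [12], for active-set methods in convex maximization [3], and for symmetric threshold networks [8], [10]. Those runs pass through vertices of polytopes that have exponentially many of them. Finding a KKT point of a quadratic program over a box is CLS-complete [6], even with two negative eigenvalues [13]. In (QS), by contrast, there are only $m$ vertices and the problem itself presents no difficulty.

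Theorem 3 is closest in spirit to the PSPACE-completeness results for simplex pivoting rules [2], [7]. Three devices in our proofs are borrowed: the description of Boolean gates by linear inequalities [5], counters with geometrically increasing weights [8], [10], and the use of such a counter as the clock of a symmetric network [15]. The new work lies in making the *set of tied indices* carry the state of the computation.

Section 2 gives the upper bounds. Section 3 treats arbitrary natural choices and Section 4 treats (QS). Section 5 comments on the scope of the results.

## 2. DCA with Fixed Choices of Subgradients

In this section the subproblems in (1) are assumed solvable, and the solution returned depends only on $y^k$. We write

$$y^k=\sum_{i\in I(x^k)}\lambda_i^k a^i,$$

where the probability vector $\lambda^k$ depends only on $I(x^k)$. For a natural choice all these weights can be taken positive. The *least-index choice* puts the whole weight on $\min I(x^k)$, in the manner of Bland's rule [4].

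Part (i) below is Theorem 9 of [14] with the iterations counted. Part (ii) is an elementary comparison.

**PROPOSITION 1.** *The sequence $\{x^k\}$ is constant, and equal to a critical point,*

*(i) for $k\ge2^m-1$ under a natural choice;*

*(ii) for $k\ge m$ under the least-index choice.*

*Proof.* Put $h_k(x)=\sum_i\lambda_i^k(\langle a^i,x\rangle-\alpha_i)$. Then

$$f(x^{k+1})\le g(x^{k+1})-h_k(x^{k+1})\le g(x^k)-h_k(x^k)=f(x^k).$$

Equality forces $\operatorname{supp}\lambda^k\subset I(x^{k+1})$. The vector $\lambda^{k+1}$ is a function of $\lambda^k$ and has at most $2^m-1$ values in case (i), and at most $m$ in case (ii). So the sequence enters a cycle, on which $f$ is constant. Along the cycle $I(x^k)$ is nondecreasing in case (i), and $\min I(x^k)$ is nonincreasing in case (ii). Hence the cycle has length one, which gives both bounds. Finally, $x^{k+1}=x^k$ implies $y^k\in\partial g(x^k)\cap\partial h(x^k)$. □

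From now on $h(x)=\max_i x_i$. Thus $\partial h(x)$ is the face of $\Delta$ consisting of the vectors supported on $I(x)$.

## 3. A Lower Bound for Every Natural Choice

Let $m\ge18$. We shall make the subproblem in (1) examine the set $I(x^k)$ by a decision tree and then write down the next active set. The construction has one restriction: an index that was examined and found inactive must be inactive in the next set too. We first build a large tree whose leaves can all be visited under this restriction.

### 3.1. A DECISION TREE

Nodes are binary words. An internal node $u$ has a label $q(u)\in\{1,\dots,m-1\}$, and the labels along a path are distinct. A set $I\subset M$ *leads to* the leaf obtained by starting at the root and passing from $u$ to $u0$ if $q(u)\in I$, and to $u1$ otherwise.

The *pool* of an internal node $u$ consists of the indices in $\{1,\dots,m-1\}$ that label neither $u$ nor an ancestor of $u$. Its size is $s=m-2-|u|$. The node also carries two disjoint ordered lists $L_0(u)$ and $L_1(u)$ of pool elements, each of length at most $\lfloor s/4\rfloor$. The root has label 1 and two lists of length exactly $\lfloor(m-2)/4\rfloor$.

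At an internal node $u$, choose two further disjoint lists $F_0(u)$ and $F_1(u)$ of length $\lfloor(s-1)/4\rfloor$ from the pool, avoiding $L_0(u)\cup L_1(u)$. All lists are filled with the smallest available indices. For $b\in\{0,1\}$:

- If $L_b(u)$ is empty, then $ub$ is a leaf.
- Otherwise $ub$ is internal. Its label is the first element of $L_b(u)$, its list $L_b(ub)$ is the rest of $L_b(u)$, and it receives the new list $L_{1-b}(ub)=F_b(u)$.

The length condition is preserved because $\lfloor s/4\rfloor-1\le\lfloor(s-1)/4\rfloor$. The data of any node can be computed in time polynomial in $m$ by following the path from the root.

Let $w_0,\dots,w_{T-1}$ be the leaves in increasing lexicographic order. Write $w^+$ for the successor of a leaf $w$, with $w_{T-1}^+=w_{T-1}$. It is found by changing the last 0 of $w$ to 1, deleting what follows, and appending zeros until a leaf is reached. Let $A(w)$ be the set of labels at which the path to $w$ takes the branch 1, and put

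$$J(w)=M\setminus\big(A(w)\cup A(w^+)\big).$$

This set always contains $m$.

**LEMMA 1.** *(i) The set $M$ leads to $w_0$, and $J(w)$ leads to $w^+$ for every leaf $w$.*

*(ii) $T>2^{m-14}$.*

*Proof.* (i) The first assertion and the case $w^+=w$ are clear. Otherwise $w=u01^a$ and $w^+=u10^b$ for some word $u$ and some $a,b\ge0$. We must show that no label at which $w^+$ takes the branch 0 belongs to $A(w)$. Since labels along a path are distinct, a conflict could only occur between an internal node $u01^i$ and an internal node $u10^j$. The label of the former lies in $L_0(u)\cup F_0(u)$, and that of the latter in $L_1(u)\cup F_1(u)$. These sets are disjoint.

(ii) Descend from the root by independent fair bits. A list created at a node with pool size $s$ has length $\lfloor s/4\rfloor$. Say that it is *overrun* if the next $\lfloor s/4\rfloor+1$ bits all equal its subscript. The path ends exactly when a list is overrun.

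Two lists are created at the root and one at every other internal node. So the probability of overrunning a list created with $s\ge16$ is at most

$$2^{-5}+\sum_{s\ge16}2^{-\lfloor s/4\rfloor-1}=\frac9{32}.$$

A list created with $s\le15$ can only end the path at depth

$$(m-2-s)+\lfloor s/4\rfloor+1\ge m-13.$$

Each leaf of such depth has probability at most $2^{13-m}$. Hence $T\ge\frac{23}{32}2^{m-13}>2^{m-14}$. □

### 3.2. THE FUNCTION $g$

Every $v\in\{0,1\}^m$ has exactly one leaf $w$ as a prefix. For $t,j\in M$ define Boolean functions of $v$ as follows:

- $e_{tj}=1$ if and only if $v_1\cdots v_{t-1}$ is an internal node with label $j$;
- $o_j=1$ if and only if $j\notin J(w)$.

These functions are computable in polynomial time. We can therefore construct in polynomial time a circuit of NAND gates and constants that computes them, in which the subcircuit for $e_{tj}$ uses only $v_1,\dots,v_{t-1}$. Let $\Gamma=2^r$, where $r$ is the number of gates. Given a rational $\varepsilon\in(0,1/m]$, set

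$$\beta=\frac1{8m\Gamma},\qquad\eta=\varepsilon\beta^{m+2}.$$

Introduce a variable in $[0,1]$ for each input $v_t$ and each gate, together with $\xi\in[0,1]^m$ and $x\in\mathbb R^m$. For a gate $z$ with inputs $z',z''$ impose

$$z\ge1-z',\qquad z\ge1-z'',\qquad z\le2-z'-z''. \tag{2}$$

Impose also, for all $t,j\in M$,

$$v_t\le\sum_{i\in M}e_{ti},\qquad v_t\le\xi_j+1-e_{tj},\qquad x_j=-\xi_j-\eta o_j. \tag{3}$$

Let $\Omega$ be the resulting polytope, and define the linear function

$$\gamma=-\frac\varepsilon2\sum_{t=1}^m\beta^tv_t+\eta\sum_{j=1}^m\xi_j.$$

We let $g(x)$ be the minimum of $\gamma$ over the points of $\Omega$ with the given $x$, and $+\infty$ if there are none. This is a polyhedral convex function with bounded domain.

Suppose that a nonempty set $I$ leads to the leaf $w$. Its *reference point* is defined as follows: $\bar v$ is $w$ padded with zeros, the gates have their Boolean values, $\bar\xi$ is the incidence vector of $A(w)$, and $\bar x=-\bar\xi-\eta\bar o$. This point belongs to $\Omega$ and satisfies

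$$h(\bar x)=0,\qquad I(\bar x)=J(w),\qquad \bar\xi_j=0\quad(j\in I). \tag{4}$$

**LEMMA 2.** *Let $y\in\Delta$ have support $I$, with $y_j\ge\varepsilon$ for $j\in I$. Then the reference point of $I$ is the unique minimizer of $\Phi=\gamma-\langle y,x\rangle$ over $\Omega$.*

*Proof.* For an arbitrary point of $\Omega$ put

$$d_t=|v_t-\bar v_t|,\qquad D_t=\sum_{i<t}d_i,\qquad D=D_{m+1},\qquad\Xi=\sum_{j\in I}\xi_j.$$

By (2), the deviation of a gate from its reference value is at most the sum of the deviations of its inputs. Therefore

$$|e_{tj}-\bar e_{tj}|\le\Gamma D_t,\qquad|o_j-\bar o_j|\le\Gamma D.$$

Suppose that $\bar v_t=0$. Either all $\bar e_{tj}$ vanish, or $\bar e_{tj}=1$ for some $j\in I$. In both cases (3) gives $d_t\le\Xi+m\Gamma D_t$. If instead $\bar v_t=1$, then $\bar v_t-v_t=d_t$. So for every $t$,

$$\bar v_t-v_t\ge d_t-2\Xi-2m\Gamma D_t.$$

Multiply by $\beta^t$ and sum. Since $\sum_t\beta^t\le2\beta$ and $\sum_t\beta^tD_t\le2\beta\sum_t\beta^td_t$, we obtain

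$$\sum_t\beta^t(\bar v_t-v_t)\ge\tfrac12\beta^mD-\Xi. \tag{5}$$

If $j\in A(w)$, then $\bar v_t=\bar e_{tj}=1$ for some $t$, and (3) gives $\xi_j\ge1-d_t-\Gamma D_t\ge1-\Gamma D$. Hence

$$\sum_j(\xi_j-\bar\xi_j)\ge-m\Gamma D. \tag{6}$$

Finally, by (4),

$$\langle y,\bar x-x\rangle\ge\varepsilon\Xi-\eta\Gamma D. \tag{7}$$

Combining (5)–(7),

$$\Phi-\bar\Phi\ge\frac\varepsilon2\,\Xi+\Big(\frac{\varepsilon\beta^m}4-(m+1)\Gamma\eta\Big)D\ge\frac{\varepsilon\beta^m}8D.$$

At a minimizer we therefore have $D=0$. All gates then take their reference values, and (3) gives $\xi\ge\bar\xi$. Since $\Phi$ increases strictly with each $\xi_j$, it follows that $\xi=\bar\xi$. □

### 3.3. THE NUMBER OF ITERATIONS

**THEOREM 1.** *Let $m\ge18$, let $\varepsilon\in(0,1/m]$ be rational, and let $h(x)=\max_i x_i$. The linear program defining $g$ can be constructed in time polynomial in $m$ and the encoding length of $\varepsilon$. There are points $\bar x^k$, $1\le k\le2^{m-14}$, such that:*

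*(i) None of them is critical for $g-h$, and the values $f(\bar x^k)$ decrease strictly.*

*(ii) Every run of (1) from $x^0=0$ that satisfies*

$$y^k_j\ge\varepsilon\quad\text{for all }j\in I(x^k)\text{ and }0\le k<2^{m-14} \tag{8}$$

*has $x^k=\bar x^k$ for $1\le k\le2^{m-14}$, and each of these iterates is the unique solution of its subproblem.*

*Proof.* Both $\beta$ and $\eta$ have polynomial encoding length, so the construction takes polynomial time.

Put $I_0=M$ and $I_{k+1}=J(w_k)$. By Lemma 1, $I_k$ leads to $w_k$ for $0\le k\le T-1$, and $T-1\ge2^{m-14}$. Let $\bar x^{k+1}$ be the $x$-part of the reference point of $I_k$. Then $I(\bar x^{k+1})=I_{k+1}$ by (4), and (ii) follows from Lemma 2 by induction.

Lemma 2, applied to the barycenter, also shows that $g(\bar x^{k+1})$ is the value of $\gamma$ at the reference point of $I_k$. Let $1\le k\le T-1$. At the first position where $w_{k-1}$ and $w_k$ differ, a 0 becomes a 1. So $\sum_t\beta^t\bar v_t$ increases by at least $\beta^m/2$, and

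$$g(\bar x^{k+1})-g(\bar x^k)\le-\frac{\varepsilon\beta^m}4+m\eta<-\eta.$$

As $h$ vanishes at both points, $f$ decreases strictly. Moreover, (4) gives $\langle y,\bar x^{k+1}-\bar x^k\rangle\ge-\eta$ for every $y\in\partial h(\bar x^k)$. No such $y$ is therefore a subgradient of $g$ at $\bar x^k$. □

**COROLLARY 1.** *Let $m\ge18$ and $h(x)=\max_i x_i$.*

*(i) For every natural choice, the worst-case number of iterations needed to reach a critical point, over all $g$ and $x^0$ as in Section 2, lies between $2^{m-14}$ and $2^m-1$.*

*(ii) There is a $g$, given by a linear program of size polynomial in $m$, with the following property. If $x^0=0$ and each $y^k$ is drawn uniformly from $\partial h(x^k)$, then with probability at least $1-2^{-m}$ no $x^k$ with $1\le k\le 2^{m-14}$ is critical.*

*Proof.* (i) A natural choice uses finitely many positive weights, so it satisfies (8) for some $\varepsilon$. The upper bound is Proposition 1.

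(ii) Take $\varepsilon=8^{-m}$. On a face with $p$ vertices, a given active coordinate is below $\varepsilon$ with probability $1-(1-\varepsilon)^{p-1}\le m\varepsilon$. So (8) fails with probability at most $2^mm^2\varepsilon\le2^{-m}$. □

## 4. Concave Quadratic Problems over a Simplex

For (QS), DCA with the barycentric choice reads

$$x^{k+1}=\nabla\psi(y^k),\qquad y^{k+1}=\text{the barycenter of }\arg\max_{y\in\Delta}\langle x^{k+1},y\rangle. \tag{9}$$

This is Algorithm 1 of [14] with no convex part, where each linear program returns the center of its optimal face. The point $y^k$ is a KKT point if and only if $\operatorname{supp}y^k\subset I(x^{k+1})$.

In Section 3 the ties were enforced by the constraints defining $g$. Now $g$ is smooth and has only $O(m^2)$ coefficients, and these must produce exponentially many exact ties.

### 4.1. PRODUCING THE TIES

Partition the coordinates into $N$ *blocks*. A *configuration* is a 0–1 vector with exactly one 1 in each block. We say that it *selects* the corresponding indices. On configurations, any function of the index selected in a single block is the restriction of a linear form.

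**LEMMA 3.** *Let $\varphi$ be a quadratic function whose homogeneous quadratic part is at least $\nu\|\cdot\|^2$, with $\nu>0$. Let $s^0,s^1,\dots$ be configurations such that, for every $k$ and every block $B$:*

*(a) $\max_{j\in B}\partial_j\varphi(s^k)$ is attained only at the index selected by $s^{k+1}$;*

*(b) this maximum equals $\mu_B(s^k)$, where $\mu_B$ is a linear form independent of $k$.*

*Put $r_B(s)=\sum_{j\in B}s_j-1$, take $R>\sum_B\|\mu_B\|^2/(2\nu)$, and define*

$$\Psi=\varphi+\sum_B\big(R\,r_B^2-\mu_B\,r_B\big).$$

*Then the quadratic part of $\Psi$ is at least $\frac\nu2\|\cdot\|^2$, and $\nabla\Psi(s^k)\le0$ with equality exactly on the support of $s^{k+1}$. Consequently $y^k=s^k/N$ is a run of (9) for $\psi(y)=\Psi(Ny)$.*

*Proof.* The first assertion follows from $Ra^2-ab\ge-b^2/(4R)$. At a configuration every $r_B$ vanishes, so

$$\partial_j\Psi(s^k)=\partial_j\varphi(s^k)-\mu_B(s^k)\qquad(j\in B).$$

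Now apply (a) and (b). □

Condition (b) is the demanding one. A maximum of affine functions has to agree with a single linear form along the whole run.

### 4.2. A COUNTER

Take $n\ge2$ blocks, each indexed by $c\in\{\pm1,\dots,\pm6\}$. Let

$$K=10^{10},\quad\kappa=\frac7K,\quad\delta=\frac1{32},\quad\theta_1=-2\delta,\quad\theta_i=\frac{11}2\kappa-\delta\quad(i\ge2).$$

Define even functions $\sigma(c)$ and $u_i(c)$ by $u_i(1)=0$ and the following table.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\sigma(j)$ | $1$ | $1$ | $2$ | $-1$ | $-1$ | $-2$ |
| $u_i(j+1)-u_i(j)$ | $4$ | $9+\theta_i$ | $9.5$ | $10.5$ | $12+\theta_i$ | |

Write $s_i=(s_{i,c})$ for the variables of block $i$. Put $p_i=\sum_c c\,s_{i,c}$ and $\sigma_i=\sum_c\sigma(c)s_{i,c}$, with $\sigma_{n+1}=1$, and define

$$\varphi(s)=\sum_{i=1}^nK^i\Big[\tfrac12p_i^2+7\sigma_{i+1}p_i-\sum_cu_i(c)s_{i,c}+\tfrac\delta2\|s_i\|^2\Big]. \tag{10}$$

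Informally, the sign of $\sigma_{i+1}$ tells block $i$ to run through its positive or its negative indices. At $\pm2$ and $\pm5$ the block waits until block $i-1$ has completed a pass of its own.

For $i\le n$ the linear forms $\sigma_i$ and $p_i$ have norms $\sqrt{24}$ and $\sqrt{182}$. With $a_i=K^{i/2}\|s_i\|$ and $i<n$ we thus have

$$|7K^i\sigma_{i+1}p_i|\le463K^{-1/2}a_ia_{i+1}\le\tfrac\delta8(a_i^2+a_{i+1}^2).$$

So the quadratic part of $\varphi$ is at least $\frac\delta4\sum_ia_i^2\ge2\|s\|^2$.

Let a configuration select $c_1,\dots,c_n$, and put $c_0=0$ and $c_{n+1}=2$. The derivative of $\varphi$ with respect to $s_{i,c}$ is $K^iS_i(c)$, where

$$S_i(c)=c\big(c_i+7\sigma(c_{i+1})\big)-u_i(c)+\delta[c=c_i]+\kappa\,\sigma(c)\,c_{i-1}. \tag{11}$$

Here $[\cdot]$ is the indicator of a statement. Call the configuration *admissible* if the following relation holds for $i=1,\dots,n$.

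| $\lvert c_{i+1}\rvert$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $c_i$ | $-6$ | positive | $6$ | $6$ | negative | $-6$ |

**LEMMA 4.** *At an admissible configuration, each $S_i$ has a unique maximizer $c_i'$. With $d=\operatorname{sign}\sigma(c_{i+1})$, it is given by these rules:*

*(R1) If $c_i=-6d$, then $c_i'=d$.*

*(R2) If $c_i=jd$ with $j\in\{1,3,4\}$, then $c_i'=(j+1)d$.*

*(R3) If $c_i=jd$ with $j\in\{2,5\}$, then $c_i'=(j+1)d$ when $i=1$ or $|c_{i-1}|=6$, and $c_i'=c_i$ otherwise.*

*(R4) If $c_i=6d$, then $c_i'=c_i$.*

*The configuration $(c_1',\dots,c_n')$ is again admissible. Moreover, $\max_cS_i(c)$ agrees with a linear form on the admissible configurations.*

*Proof.* By admissibility the four cases are exhaustive, and $|\sigma(c_{i+1})|=2$ occurs only in (R4).

First omit $\theta_i$ and the last two terms of (11). This changes each value by less than $6\delta<1/4$. What remains is unchanged when $c$ and $Y=c_i+7\sigma(c_{i+1})$ both change sign, so we may take $d=1$. Its increments from $j$ to $j+1$ are

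$$Y-4,\quad Y-9,\quad Y-9.5,\quad Y-10.5,\quad Y-12,$$

and its value at $-j$ is smaller by $2jY$ than its value at $j$. The maximizers are therefore as follows.

| $c_i$ | $-6$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $Y$ | 1 | 8 | 9 | 10 | 11 | 12 | 13 or 20 |
| maximizers | 1 | 2 | 2, 3 | 4 | 5 | 5, 6 | 6 |

Every other index trails by at least $1/2$. Hence the omitted terms only decide the two ties, which belong to (R3). There $\sigma(j+1)-\sigma(j)=\sigma(c_i)$, and for $i\ge2$ admissibility gives $\sigma(c_i)c_{i-1}=|c_{i-1}|$. So, for either sign $d$,

$$S_i((j+1)d)-S_i(jd)=\begin{cases}\delta,&i=1,\\ \kappa\big(|c_{i-1}|-\frac{11}2\big),&i\ge2.\end{cases} \tag{12}$$

This proves (R1)–(R4).

Under these rules a pair $(|c_{i+1}|,c_i)$ with $i<n$ either stays in place or advances along the cycle

$$(1,-6)\to(2,1)\to\cdots\to(2,6)\to(3,6)\to(4,6)\to(5,-1)\to\cdots\to(5,-6)\to(6,-6)\to(1,-6). \tag{13}$$

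Also $c_n$ stays positive. Thus admissibility is preserved.

For the last assertion, put $E(c)=\kappa|c|+\frac\kappa2[|c|=6]$ and

$$V_i=\max_cS_i(c)-E(c_{i-1}).$$

Suppose first that $|c_{i+1}|\in\{2,5\}$. Then $\sigma(c_{i+1})=\operatorname{sign}c_i$, and we claim that $V_i$ depends on $c_i$ alone. If $i\ge2$ and $|c_i|\in\{2,5\}$, this follows from (11) and (12). In the remaining cases $c_{i-1}$ is itself determined by $c_i$. Denote the resulting function by $E_i'(c_i)$, and extend it by zero to the indices that do not occur.

Suppose next that $|c_{i+1}|\notin\{2,5\}$. Then $c_{i+1}$ determines $c_i=\pm6$, and hence $c_{i-1}$. So $V_i-E_i'(c_i)$ is a function $E_i''(c_{i+1})$. Setting $E_i''=0$ at $\pm2$ and $\pm5$, we obtain in all cases

$$\max_cS_i(c)=E(c_{i-1})+E_i'(c_i)+E_i''(c_{i+1}).$$

Each term depends on at most one block, so the sum agrees with a linear form. □

**THEOREM 2.** *For every $n\ge2$ one can construct in polynomial time an instance of (QS) with $m=12n$ and rational coefficients of $O(n)$ bits, and a point $y^0\in\Delta$, from which (9) first reaches a KKT point after exactly $5(2^n-1)$ iterations.*

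*Proof.* Start from the admissible configuration with $c_n=1$ and $c_i=-6$ for $i<n$. Lemma 4 supplies conditions (a) and (b) of Lemma 3, with $\nu=2$. The coefficients of $\varphi$ and of the forms $\mu_B$ are explicit and have $O(n)$ bits, and $R$ can be chosen with $O(n)$ bits.

Let $\tau_i$ be the number of iterations in which $|c_i|$ passes from 1 to 6. Then $\tau_1=5$. By (13), a pass of block $i+1$ consists of two passes of block $i$ and five further iterations. Hence $\tau_{i+1}=2\tau_i+5$ and $\tau_n=5(2^n-1)$.

At that time $c_n=6$ and all other $c_i$ equal $-6$, so the configuration is fixed. No earlier configuration is fixed. Since all supports have $n$ elements, $y^k$ is a KKT point only if $y^{k+1}=y^k$. □

### 4.3. DECIDING WHETHER DCA FINDS A GLOBAL SOLUTION

**THEOREM 3.** *The following problem is PSPACE-complete: given a rational instance of (QS) and a rational $y^0\in\Delta$, decide whether (9) reaches a global solution.*

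*Proof.* After the first iteration each iterate is described by a subset of $M$. By Proposition 1 it suffices to simulate $2^m$ further iterations and to compare the final value with that of the best vertex. This takes polynomial space.

For hardness, fix a Turing machine that decides a PSPACE-complete language in polynomial space, and record its head and state in the tape symbols. This gives a finite alphabet $\Sigma$, a rule $\rho:\Sigma^3\to\Sigma$ and a symbol $\top$ for which the following question is PSPACE-complete. A word $z$ is written on a ring of $\ell\ge3$ cells, and all cells are repeatedly and simultaneously updated by $z_r\leftarrow\rho(z_{r-1},z_r,z_{r+1})$. Does $\top$ appear at some positive time?

*The added blocks.* Take the counter of Theorem 2, with $n\ge2$ least such that $2^n\ge|\Sigma|^\ell$. Add one block for each cell, indexed by

$$(t,b_{-1},b_0,b_1)\in\{1,\dots,6\}\times\Sigma^3.$$

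We call $t$ the *phase* of the index, read modulo 6, and $\rho(b_{-1},b_0,b_1)$ its *value*. Let $\hat s$ be the vector of added variables, and let $\pi_t$ be the sum of those of phase $t$.

Define a 0–1 matrix $W$ as follows. The entry $W_{j'j}$ equals 1 when $j'=(t+1,b_{-1},b_0,b_1)$ belongs to a cell $r$ and, for some $e\in\{-1,0,1\}$, the index $j$ belongs to cell $r+e$ and has phase $t$ and value $b_e$. With $\Lambda=12|\Sigma|^3$ and $\omega=1/(\Lambda^2\ell)$, add to (10) the function

$$\omega\Big[\langle\hat s,W\hat s\rangle+\frac\Lambda2\|\hat s\|^2+2\Lambda\sum_{t=1}^6\pi_t\,(s_{1,t}+s_{1,-t})\Big]. \tag{14}$$

The row and column sums of $W$ are at most $\Lambda/4$, so $\|W\|\le\Lambda/4$. The last term in the bracket is bounded in absolute value by

$$2\Lambda\sqrt{2\ell|\Sigma|^3}\,\|\hat s\|\,\|s_1\|\le\frac\Lambda8\|\hat s\|^2+16\Lambda\ell|\Sigma|^3\|s_1\|^2.$$

The total quadratic part is therefore at least $\frac23\|s\|^2+\frac{\omega\Lambda}8\|\hat s\|^2$.

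*Condition (a).* Initially cell $r$ selects $(6,z_{r-1},z_r,z_{r+1})$, and $c_1=-6$. We show by induction that all cells have a common phase $t$ and that $|c_1|\in\{t,t+1\}$.

Under this hypothesis (14) adds $\zeta[|c|=t]$ to $S_1(c)$, where $\zeta=2/(\Lambda K)<\delta/2$. The terms omitted in the proof of Lemma 4 still total less than $6\delta$, and the sign in (12) is unchanged. So the counter moves as before.

If $|c_1|=t$, the largest derivative in each cell is $3\Lambda\omega$, attained only at the current index. If $|c_1|=t+1$, it is $(2\Lambda+3)\omega$, attained only at the index of phase $t+1$ that lists the current values of the cell and its two neighbours. The term $W^T\hat s$ does not interfere, because its entries are at most 3 and vanish outside phase $t-1$.

Thus the new phase is the old $|c_1|$, which closes the induction. Each change of phase performs one update of the ring.

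*Condition (b).* Put $\chi=[t=|c_1|]$. Block 1 rests only at $\pm6$, and it enters $\pm1$ only from $\mp6$. Hence

$$\chi=[t=6]-[|c_1|=1],$$

which agrees with a linear form along the run. The maximum in each cell is $\omega(2\Lambda+3+(\Lambda-3)\chi)$, so it does too.

The maximum of $S_1$ has increased by $\zeta[|c_1'|=t]$. This indicator equals 1 exactly when $\chi=1$ and block 1 does not move. Block 1 leaves $\pm6$ exactly when $|c_2|\in\{1,4\}$, and in that case $\chi=1$, by (13) or by the initial condition. Therefore

$$[|c_1'|=t]=\chi-[|c_2|\in\{1,4\}],$$

which is linear as well. So Lemma 3 applies, with $N=n+\ell$, and yields a function $\Psi$.

Block 1 makes $2^{n-1}$ passes, so the ring is updated $6\cdot2^{n-1}\ge|\Sigma|^\ell$ times. Every state of the ring that occurs at a positive time thus occurs during the run.

*The global solution.* Let $a(\hat s)$ be the sum of the variables of value $\top$. Add a last coordinate $s_*$, and replace $\Psi$ by

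$$\Psi'=\Psi+s_*\big(a(\hat s)-\tfrac12\big)+R's_*^2.$$

Choose $R'$, of polynomial encoding length, so large that $\psi(y)=\Psi'(Ny)$ is strictly convex and is larger at the new vertex than at all other vertices of $\Delta$. The new vertex is then the unique global solution of (QS).

Start with $s_*=0$. While $s_*=0$, the derivatives in the old coordinates are unchanged, so their maximum is 0. The derivative in $s_*$ is $-1/2$ as long as no cell has value $\top$, and at least $1/2$ as soon as one has. In the second case the next iterate is the global solution. If $\top$ never appears, then $s_*=0$ throughout. All data are computable in polynomial time, which completes the reduction. □

## 5. Comments

- On all our examples the least-index choice stops within $m$ iterations, by Proposition 1. It also prevents cycling. The exponential cost therefore comes from spreading the weight over the active indices, and is not needed for finiteness.

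- In Theorem 1 the function $g$ is chosen after $\varepsilon$. This order matters. If $g$ is polyhedral with bounded domain and each $g-\langle a^i,\cdot\rangle$ has a unique minimizer, then positive weights sufficiently close to the least-index choice reproduce the iterates of that choice.

- The run in Theorem 1 survives every change of the weights that respects (8). The runs in Theorems 2 and 3 depend on exact ties. For a fixed Hessian and starting point, almost every linear term makes all the linear programs in (9) uniquely solvable, and the run then visits only vertices.

- For (QS) with the barycentric choice, the worst-case growth rate per vertex lies between $2^{1/12}$ and $2$. We have not determined it, nor whether every natural choice admits exponentially long runs on quadratic problems.
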